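# Exact conditions for asymptotic normality of the sieve estimator in diagonalizable parabolic SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded function of time multiplies one of the operators in a diagonalizable stochastic parabolic equation of order $2m$ in $d$ space dimensions. It is estimated from $N$ Fourier coefficients of the solution by maximum likelihood over a sieve of dimension $d_N$. Huebner and Lototsky gave sufficient conditions for consistency and asymptotic normality. Under their assumptions on the model, we find necessary and sufficient ones. Let $F$ be the order of the Fisher information. For the cosine basis and other regular bases, and an operator whose eigenvalues eventually have one sign, the estimate is consistent and asymptotically normal against every $L_2$ test function if and only if
$$d_N=o(F),\qquad d_N=O(N^{2m/d}),\qquad d_N=o(N^{1/2+m/d}),$$
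and the approximation error is $O(F^{-1/2})$. For every basis, $d_N=o(F)$ is equivalent to consistency in the information norm. For the heat equation on an interval with the cosine basis, the range of asymptotic normality grows from $d_N=o(N^{1/2})$ to $d_N=o(N^{3/2})$, and we compute the bias that appears at $N^{3/2}$.

**Key Words:** Method of sieves, critical dimension, asymptotic bias, minimax rate, stochastic partial differential equations.

**AMS subject classification:** 60H15, 62G05, 62G20

## 1 Introduction

The method of sieves (Grenander, 1981) estimates a function by maximizing the likelihood over a space whose dimension grows with the amount of data. Nguyen and Pham (1982) used it for the time-dependent drift of a linear diffusion. The basic question is how fast the dimension may grow.

For stochastic parabolic equations, the amount of data can be measured by the number $N$ of observed spatial Fourier coefficients. Huebner and Rozovskii (1995) determined when a constant coefficient can be recovered as $N\to\infty$. Huebner and Lototsky (2000a), cited below as HL, studied the sieve maximum likelihood estimate of a time-dependent coefficient. They proved consistency and asymptotic normality under growth restrictions on the sieve, and theirs is the closest earlier result. A kernel estimate for the same model was analyzed in mean square by Huebner and Lototsky (2000b); see also the survey by Cialenco (2018). Later work includes space-dependent coefficients (Altmeyer and Reiß, 2021; Guo, Cialenco and Zhong, 2026) and projection estimates from identically distributed paths (Comte and Genon-Catalot, 2020). We know of no work that relaxes the conditions of HL or decides whether they are needed.

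The objective of this paper is to replace those conditions by exact ones, for the same estimate and the same limit theorem. We do so for regular bases, with a sign condition on the eigenvalues when $2m\ge d$, and for all bases when $d_N=o(N)$. Three effects limit the dimension.

- The total variance is small only when $d_N$ is small compared with the Fisher information.
- The data carry little information at times much smaller than $N^{-2m/d}$. A sieve that resolves such times has some linear functionals with inflated variance.
- The score is correlated with the observed information. The resulting bias can reach the size of the standard deviation when $d_N$ is of order $N^{1/2+m/d}$.

The last effect is related to the bias of dynamic panel estimates (Nickell, 1981; Hahn and Kuersteiner, 2002), of the Ornstein–Uhlenbeck drift estimate (Tang and Chen, 2009), and of likelihood methods with many parameters (Portnoy, 1988). Our proofs use two familiar devices: the representer of a linear functional on the sieve (Shen, 1997), and control of a Gram matrix through the sum of squares of an orthonormal basis (Cohen, Davenport and Leviatan, 2013).

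Section 2 describes the model. The results are stated in Section 3, applied in Section 4, and proved in Section 5. Elementary estimates of the information are derived in the Appendix.

## 2 The Model

Let $G$ be a smooth bounded domain or a compact manifold of dimension $d$, and let $W$ be a cylindrical Brownian motion in $L_2(G)$. Consider
$$du=(A_0+\theta_0(t)A_1)u\,dt+dW,\quad 0<t\le T,\qquad u(0)=u_0,$$
where $A_0,A_1$ are differential operators of orders $m_0,m_1$, and $\theta_0$ is bounded and measurable. Put
$$2m=\max(m_0,m_1)>0,\qquad \rho=2m/d,\qquad q=2(m_1-m)/d .$$
Then $q\le\rho$ and $2m_1/d=q+\rho$. The following assumptions hold throughout.

**(H1)** The operators $A_0,A_1$ have a common orthonormal basis of eigenfunctions, with real eigenvalues $\kappa_k,\nu_k$.

**(H2)** We have $k^{-m_1/d}|\nu_k|\to\nu_*\in(0,\infty)$. With $\mu_k(t)=-(\kappa_k+\theta_0(t)\nu_k)$, we have $k^{-\rho}\mu_k(t)\to a(t)$ uniformly in $t$, where $0<\inf a\le\sup a<\infty$.

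**(H3)** $q\ge-1$, and $u_0$ is non-random with Fourier coefficients satisfying $\sum_k k^{\rho-1}u_{0k}^2<\infty$.

These are the assumptions on the model made in (H1), (H2), (N3), (A1) and (A4) of HL. The observations are the independent processes
$$du_k=-\mu_k(t)u_k\,dt+dw_k,\qquad u_k(0)=u_{0k},\qquad k=1,\dots,N.$$

Sums over $k$ run from $1$ to $N$ unless stated otherwise, and $N$ is always large. Positive constants $c,C$ do not depend on $N,k,t$, and $x\asymp y$ means $cy\le x\le Cy$. The norm and inner product of $L_2(0,T)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Integrals without limits are over $(0,T)$.

## 3 Main Result

Let $\{h_j\}$ be an orthonormal basis of $L_2(0,T)$ and let $d_N\to\infty$. Let $\Theta_N$ be the span of $h_1,\dots,h_{d_N}$, with orthogonal projection $\Pi$. Put $X(t)=\sum_k\nu_k^2u_k^2(t)$. The sieve maximum likelihood estimate is the solution $\hat\theta^N\in\Theta_N$ of
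$$\int f\hat\theta^N X\,dt=\sum_k\int f\nu_ku_k\,(du_k-\kappa_ku_k\,dt),\qquad f\in\Theta_N. \tag{3.1}$$
It exists and is unique because, with probability one, $X>0$ almost everywhere.

We use the following notation.

**(N1)** $F=N^{q+1}/(q+1)$ and $\lambda_N=N^\rho$ if $q>-1$. If $q=-1$, then $F=\log N$ and $\lambda_N=N^{\rho/2}$. Also $\tilde\theta=a/\nu_*^2$.

**(N2)** $\varepsilon_N=\|\theta_0-\Pi\theta_0\|$ and $D_N=\sup_t\sum_{j\le d_N}h_j^2(t)\le\infty$.

**(N3)** $I(t)=EX(t)$ is the information density, $\langle f,g\rangle_I=\int fgI\,dt$, and $\|\cdot\|_I$ is the corresponding norm. Define
$$\Lambda_N=\sup_{0\ne f\in\Theta_N}F\|f\|^2/\|f\|_I^2 .$$
Lemma 5.1 shows that $c\le\Lambda_N\le C(1+D_N/\lambda_N)$.

**(N4)** The basis is *regular* if $D_N\le Cd_N$ and $\|f-\Pi f\|\le C\|f'\|/d_N$ for all $f\in H^1(0,T)$. The Haar basis is regular. So is the cosine basis $h_1=T^{-1/2}$, $h_j=(2/T)^{1/2}\cos(\pi(j-1)t/T)$ for $j>1$.

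As in HL, the estimate is called *consistent* if $\|\hat\theta^N-\theta_0\|\to0$ in probability. It is called *asymptotically normal* if, for every $g\in L_2(0,T)$,
$$\sqrt F\,(\hat\theta^N-\theta_0,g)\to\mathcal N\Big(0,\,2\int g^2\tilde\theta\,dt\Big)\quad\text{in distribution.}\tag{3.2}$$

**Theorem 3.1 (Consistency).** *Assume (H1)–(H3), and let the basis be arbitrary.*

*(a) $F^{-1}\|\hat\theta^N-\theta_0\|_I^2\to0$ in probability if and only if $d_N=o(F)$. In particular, $d_N=o(F)$ is necessary for consistency, and it implies convergence in probability in $L_2(\delta,T)$ for every $\delta>0$.*

*(b) If $d_N=o(F)$, then $\|\hat\theta^N-\theta_0\|^2=O_P\big(\Lambda_N(d_N/F+\varepsilon_N^2)\big)$. If also $D_N=O(d_N)$, then*
$$\|\hat\theta^N-\theta_0\|^2=O_P\Big(\frac{d_N}{F}+\Big(1+\frac{d_N}{\lambda_N}\Big)\varepsilon_N^2\Big).\tag{3.3}$$

**Theorem 3.2 (Asymptotic Normality).** *Assume (H1)–(H3).*

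*(a) Let the basis be arbitrary and $d_N=o(N)$. The estimate is consistent and asymptotically normal if and only if $d_N=o(F)$, $F\varepsilon_N^2=O(1)$ and $\Lambda_N=O(1)$.*

*(b) Let the basis be regular. If $2m\ge d$, assume that $\nu_k$ has the same sign for all large $k$. The estimate is consistent and asymptotically normal if and only if*

- **(B1)** $d_N=o(F)$,
- **(B2)** $F\varepsilon_N^2=O(1)$,
- **(B3)** $d_N=O(N^{\rho})$,
- **(B4)** $d_N=o(N^{(1+\rho)/2})$.

*The sign condition is not needed for sufficiency.*

If $q\le0$, then consistency already forces $d_N=o(N)$. In that case part (a) settles the question for every basis and every $d_N$.

These theorems contain Theorems 3.1 and 3.2 of HL. For consistency, HL assume $d_NQ_{1,N}\to0$ and $D_NQ_{2,N}\to0$. For asymptotic normality they add $d_N^2Q_{1,N}\to0$ and $F\varepsilon_N^2\to0$. Here
$$Q_{1,N}\asymp F^{-2}\sum_kk^{2q}\ge \frac cN,\qquad Q_{2,N}\asymp F^{-1}\sum_kk^{q-\rho}\ge \frac{c}{\min(F,\lambda_N)} .$$
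Since $d_N\le TD_N$, the condition on $Q_{2,N}$ alone gives $d_N=o(F)$ and $\Lambda_N=O(1)$, and hence consistency. The condition $d_N^2Q_{1,N}\to0$ forces $d_N=o(N^{1/2})$.

The next theorem describes the boundary of (B4).

**Theorem 3.3 (Critical Dimension).** *Assume (H1)–(H3) and $1<\rho<2q+1$. Use the cosine basis, and suppose that (B2) holds and $d_N=O(N^{(1+\rho)/2})$. Then (3.2) holds with $\hat\theta^N$ replaced by $\hat\theta^N+B_N$, where*
$$B_N=\frac{2d_N}{T\nu_*^2F^2}\sum_k\nu_kk^{q-\rho}.$$

The correction $B_N$ does not depend on $t$ or on $\theta_0$.

Finally, (3.3) yields optimal rates. Fix $L>0$, and let $\theta_-<\theta_+$ be two constant coefficients that satisfy (H2). Let $\Theta^\gamma$ consist of the functions with values in $[\theta_-,\theta_+]$ whose cosine coefficients satisfy $(\theta,h_j)^2\le Lj^{-\gamma-1}$ for $j\ge2$.

**Corollary 3.4.** *Assume (H1)–(H3), $\gamma>1$ and $q+1\le\rho(\gamma+1)$. With the cosine basis and $d_N\asymp F^{1/(\gamma+1)}$, we have $\|\hat\theta^N-\theta_0\|^2=O_P(F^{-\gamma/(\gamma+1)})$ uniformly over $\Theta^\gamma$. For some $c>0$,*
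$$\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{\theta_0\in\Theta^\gamma}P\big(\|\check\theta-\theta_0\|^2\ge cF^{-\gamma/(\gamma+1)}\big)>0,$$
*where the infimum is over all estimates based on $u_1,\dots,u_N$.*

## 4 Examples

**Example 1.** Consider $du=\theta_0(t)\Delta u\,dt+dW$ in a bounded domain, with zero initial and boundary values, $\inf\theta_0>0$, and the cosine basis. Here $q=\rho=2/d$ and $F\asymp N^{1+2/d}$. The restrictions on $d_N$ for a consistent and asymptotically normal estimate, in addition to the condition on $\varepsilon_N$, are as follows.

| $d$ | Sufficient (HL) | Necessary and sufficient |
|---|---|---|
| $1$ | $o(N^{1/2})$ | $o(N^{3/2})$ |
| $2$ | $o(N^{1/2})$ | $o(N)$ |
| $3$ | $o(N^{1/2})$ | $O(N^{2/3})$ |
| $\ge4$ | $o(N^{2/d})$ | $O(N^{2/d})$ |

Let $G=(0,1)$, so that $F=N^3/3$ and $\tilde\theta=\theta_0/\pi^2$. HL prove consistency for $d_N=o(N)$. By (3.3), it holds for every $\theta_0$ when $d_N=O(N^2)$. If $\varepsilon_N^2=O(d_N^{-1/3})$, it holds exactly when $d_N=o(N^3)$.

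If $\varepsilon_N^2\asymp d_N^{-\gamma}$, some choice of $d_N$ gives a consistent and asymptotically normal estimate exactly when $\gamma>2$. The conditions of HL require $\gamma>6$. (Their Example 1 prints the range $3/\gamma<r<1$ for $d_N\asymp N^r$, but their condition $d_N^2/N\to0$ means $r<1/2$.)

If (B2) holds and $d_N/N^{3/2}\to\ell<\infty$, Theorem 3.3 gives
$$\sqrt{N^3/3}\,(\hat\theta^N-\theta_0,g)\to\mathcal N\Big(\frac{2\sqrt3\,\ell}{\pi^2T}\int g\,dt,\ \frac2{\pi^2}\int g^2\theta_0\,dt\Big).$$

**Example 2.** Consider $du=(\Delta u+\theta_0(t)u)\,dt+dW$ on the two-dimensional torus, with $u_0\in L_2(G)$. Then $q=-1$ and $F=\log N$. Suppose that $D_N$ is bounded by a power of $d_N$, as it is for the cosine and Legendre bases. The estimate is consistent if and only if $d_N=o(\log N)$. In that range it is asymptotically normal if and only if $\varepsilon_N^2\log N=O(1)$. For the Legendre basis, HL need $d_N=o(\sqrt{\log N})$.

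## 5 Proof of the Main Results

We need some further notation.

**(N5)** Write $n=d_N$, and omit the index $N$ from $\hat\theta^N,\varepsilon_N,D_N,\Lambda_N,\lambda_N$. Put
$$\eta=1/\min(N,F),\qquad p=1/(2\tilde\theta),\qquad Y=X/I-1 .$$

**(N6)** Let $U_k=\nu_ku_k$, $I_k=EU_k^2$, $\omega_k=\sup_tI_k(t)$, and
$$\Phi_k(t,s)=\exp\Big(-2\int_s^t\mu_k\Big),\qquad v_k(t)=\int_0^t\Phi_k(t,s)\,ds,\qquad R_kf(s)=\int_s^T\Phi_k(t,s)f(t)\,dt.$$
Thus $v_k=\operatorname{var}u_k$ and $I_k(t)=\nu_k^2v_k(t)+\nu_k^2u_{0k}^2\Phi_k(t,0)$.

By (H2), $ce^{-Ck^\rho(t-s)}\le\Phi_k(t,s)\le Ce^{-ck^\rho(t-s)}$ for all $k$ and $s\le t$. The finitely many $k$ for which $\mu_k$ is not bounded below by a positive number affect only the constants. Consequently
$$v_k(t)\asymp\min(t,k^{-\rho}),\qquad\|R_kf\|\le Ck^{-\rho}\|f\|.\tag{5.1}$$

The next lemma is proved in the Appendix.

**Lemma 5.1.**

*(i) $\sup_t\sum_k(I_k-\nu_k^2v_k)=o(F)$ and $\max_{k\le N}\omega_k=o(F)$. For each real $\alpha$, $\sum_kk^\alpha\omega_k\le C_\alpha\sum_kk^{\alpha+q}$.*

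*(ii) $cF\min(1,\lambda t)\le I(t)\le CF$. The limits $k^{-q}\nu_k^2v_k\to p$ and $I/F\to p$ hold boundedly and almost everywhere. So does $k^\rho R_k\phi\to\phi/(2a)$, for each bounded $\phi$.*

*(iii) $\max_{k\le N}\nu_k^2v_k(t)\le C\eta I(t)$.*

*(iv) $c\le\Lambda\le C(1+D/\lambda)$. If $D=O(n)$ and $n=O(F)$, then every $\langle\cdot,\cdot\rangle_I$-orthonormal basis $e_1,\dots,e_n$ of $\Theta_N$ satisfies $\sum_j\|e_j\|^2\le Cn/F$.*

**(N7)** Fix a $\langle\cdot,\cdot\rangle_I$-orthonormal basis $e_1,\dots,e_n$ of $\Theta_N$. Put $K=\sum_je_j^2$ and $\Gamma g=\sum_j(g,e_j)e_j$. Then $\int KI\,dt=n$, and $\langle\Gamma g,f\rangle_I=(g,f)$ for $f\in\Theta_N$. The eigenvalues of $\Gamma$ on $\Theta_N$ are at least $c/F$, and the largest equals $\Lambda/F$. Hence $K\le\Lambda D/F$.

**(N8)** Define
$$b_k(f)=\int fU_k\,dw_k,\qquad\zeta_k(f)=\int f(U_k^2-I_k)\,dt,\qquad b=\sum_kb_k,\qquad\zeta=\sum_k\zeta_k .$$
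Let $\bar\theta$ be the $\langle\cdot,\cdot\rangle_I$-projection of $\theta_0$ on $\Theta_N$, and put
$$r=\theta_0-\bar\theta,\qquad\xi=\sum_jb(e_j)e_j,\qquad\chi=\hat\theta-\bar\theta-\xi .$$

With this notation,
$$\hat\theta-\theta_0=\xi+\chi-r,\qquad \|r\|_I^2\le CF\varepsilon^2,\qquad Eb(e_i)b(e_j)=\delta_{ij}.$$
Equation (3.1) becomes
$$\int f(\hat\theta-\theta_0)X\,dt=\langle\xi,f\rangle_I,\qquad f\in\Theta_N.\tag{5.2}$$
By linearity, (5.2) also holds for random $f\in\Theta_N$. For non-random $f$, its right side is $b(f)$.

We shall use hypercontractivity (Janson, 1997, Theorem 5.10): if $Z$ lies in the sum of the Wiener chaoses of order at most two, then $E|Z|^l\le C_l(E|Z|^2)^{l/2}$ for $l\ge2$. By Minkowski's inequality this extends to vectors of such variables, with the same constant in every dimension. It applies to $X(t)$, $b_k(f)$, $\zeta_k(f)$ and their linear combinations, for non-random $f$.

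Since $U_k$ is Gaussian, $\operatorname{var}U_k^2\le4\nu_k^2v_kI_k$. Lemma 5.1(iii) and independence therefore give
$$\operatorname{var}U_k^2(t)\le C\eta I(t)I_k(t),\qquad\sup_{t>0}E|Y(t)|^l\le C_l\,\eta^{l/2}.\tag{5.3}$$

### 5.1 Consistency

**Proposition 5.2.** *If $n=O(F)$, then $\|\xi\|_I^2/n\to1$ in probability, $E\|Y\xi\|_I^2\le C\eta n$, and*
$$\|\chi\|_I^2=O_P\big(\eta(n+F\varepsilon^2)\big).$$

**Proof.** Let $M(t)=\sum_k\int_0^tU_k\,dw_k$ and $Z(t)=\sum_je_j(t)\int_0^te_j\,dM$. By Itô's formula,
$$\|\xi\|_I^2=n+\int KIY\,dt+2\int Z\,dM .$$
The second term is $O_P(n\sqrt\eta)$ by (5.3). Since $EZ^2(t)\le K(t)$, hypercontractivity gives $E\int Z^2X\,dt\le Cn$. The third term is therefore $O_P(\sqrt n)$, and the first claim follows.

Similarly, $E\xi^2(t)=K(t)$ gives $EY^2(t)\xi^2(t)\le C\eta K(t)$. This proves the second claim.

Let $S=\{t:Y(t)<-1/2\}$. Every $f\in\Theta_N$ satisfies $f^2\le K\|f\|_I^2$, so
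$$\int f^2X\,dt\ge\tfrac12\|f\|_I^2\Big(1-\int_SKI\,dt\Big).$$
By (5.3), $E\int_SKI\,dt\le C_l\,n\eta^{l/2}$. This tends to zero for large $l$, because $F\le C\eta^{-1-\rho}$. Thus, with probability tending to one, $\int f^2X\,dt\ge\|f\|_I^2/4$ for all $f\in\Theta_N$.

By (5.2) and $\langle r,f\rangle_I=0$,
$$\int f\chi X\,dt=\langle f,Y(r-\xi)\rangle_I,\qquad f\in\Theta_N.$$
Taking $f=\chi$ gives $\|\chi\|_I\le4\|Y(r-\xi)\|_I$ on the event above. Finally, $E\|Yr\|_I^2\le C\eta F\varepsilon^2$. □

**Proof of Theorem 3.1.** (a) If $n=o(F)$, Proposition 5.2 gives
$$\|\hat\theta-\theta_0\|_I^2=O_P(n+F\varepsilon^2)=o_P(F).$$

For the converse, put $n'=\min(n,\lfloor F\rfloor)$, and define $\xi'$ in the same way as $\xi$ from the span of $h_1,\dots,h_{n'}$. Then $\xi'$ is the $\langle\cdot,\cdot\rangle_I$-projection of $\xi$ on that span. Taking $f=\xi'$ in (5.2), we obtain
$$\|\xi'\|_I^2\le\big(\|\xi'\|_I+\|Y\xi'\|_I\big)\|\hat\theta-\theta_0\|_I .$$
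Proposition 5.2 for the smaller sieve now gives $\|\hat\theta-\theta_0\|_I^2\ge n'(1+o_P(1))$. The left side can be $o_P(F)$ only if $n=o(F)$. The remaining statements of (a) follow from Lemma 5.1(ii).

(b) We have
$$\|r\|\le\varepsilon+(\Lambda/F)^{1/2}\|\Pi\theta_0-\bar\theta\|_I\le C\Lambda^{1/2}\varepsilon,$$
$$E\|\xi\|^2=\sum_j\|e_j\|^2\le\Lambda n/F,\qquad\|\chi\|^2=O_P\big(\Lambda\eta(n/F+\varepsilon^2)\big).$$
This proves the first bound. If $D=O(n)$, Lemma 5.1(iv) gives $E\|\xi\|^2\le Cn/F$ and $\Lambda\le C(1+n/\lambda)$. Moreover $\Lambda\eta=O(1)$, since $F\eta\le C\max(1,N^q)\le C\lambda$. This proves (3.3). □

### 5.2 Asymptotic Normality

Let $\psi=\psi_N\in\Theta_N$ be non-random and non-zero, and put $\sigma=\|\psi\|_I$. Define
$$\mathbf b_k=(b_k(e_j))_{j\le n},\qquad\boldsymbol\zeta_k=(\zeta_k(\psi e_j))_{j\le n},\qquad V_k=\mathbf b_k\cdot\boldsymbol\zeta_k,$$
$$n_k=E|\mathbf b_k|^2,\qquad z_k^2=E|\boldsymbol\zeta_k|^2,\qquad z^2=\sum_kz_k^2 .$$
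The pairs $(\mathbf b_k,\boldsymbol\zeta_k)$ are centered and independent over $k$. We have $\sum_kn_k=n$ and $E|V_k|\le\sqrt{n_k}\,z_k$. By hypercontractivity, $EV_k^2\le Cn_kz_k^2$.

The entries of $\boldsymbol\zeta_k$ are the $\langle\cdot,\cdot\rangle_I$-Fourier coefficients of $\psi(U_k^2-I_k)/I$. Bessel's inequality and (5.3) give
$$z_k^2\le C\eta\int\psi^2I_k\,dt,\qquad z^2\le C\eta\sigma^2.\tag{5.4}$$

Itô's formula gives $U_k^2(t)-I_k(t)=2\nu_k\int_0^t\Phi_k(t,s)U_k(s)\,dw_k(s)$. Hence $\zeta_k(f)=2\nu_kb_k(R_kf)$, and
$$EV_k=\beta_k(\psi),\qquad\text{where}\quad\beta_k(\phi)=2\nu_k\sum_j\int e_j\,R_k(\phi e_j)\,I_k\,dt.\tag{5.5}$$
The same representation and (5.1) give $z_k^2\le Ck^{q-\rho}\omega_k\int\psi^2K\,dt$. Also $n_k=\int KI_k\,dt$. Therefore, if $\Lambda=O(1)$ and $D=O(n)$,
$$n_k\le Cn\omega_k/F,\qquad z_k^2\le C\sigma^2nk^{q-\rho}\omega_k/F^2.\tag{5.6}$$

**Proposition 5.3.** *Under (B1) and (B2), for any basis, $b(\psi)/\sigma\to\mathcal N(0,1)$ in distribution, and*
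$$\langle\hat\theta-\theta_0,\psi\rangle_I=b(\psi)-\sum_kV_k+O_P(z\sqrt{\eta n})+o_P(\sigma).\tag{5.7}$$
*If also $n=o(N)$, then $\langle\hat\theta-\theta_0,\psi\rangle_I/\sigma\to\mathcal N(0,1)$.*

**Proof.** The variable $b(\psi)/\sigma$ is the terminal value of a continuous martingale with terminal bracket $1+\sigma^{-2}\int\psi^2IY\,dt$. By (5.3), the bracket tends to one in probability. The martingale central limit theorem gives the first claim.

By (5.2),
$$\langle\hat\theta-\theta_0,\psi\rangle_I=b(\psi)-\zeta(\psi\xi)-\zeta(\psi\chi)+\zeta(\psi r).$$
Here $E|\zeta(\psi r)|\le C\sqrt\eta\,\sigma\|r\|_I=o(\sigma)$. By Proposition 5.2,
$$|\zeta(\psi\chi)|\le\|\chi\|_I\Big|\sum_k\boldsymbol\zeta_k\Big|=O_P(z\sqrt{\eta n}).$$
Next, $\zeta(\psi\xi)=\sum_kV_k+\sum_{k\ne l}\mathbf b_k\cdot\boldsymbol\zeta_l$. In the last sum, terms with different sets $\{k,l\}$ are uncorrelated. The covariance matrices of the $\mathbf b_k$ add up to the identity, so
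$$E\Big(\sum_{k\ne l}\mathbf b_k\cdot\boldsymbol\zeta_l\Big)^2\le2\sum_{k\ne l}E(\mathbf b_k\cdot\boldsymbol\zeta_l)^2\le2z^2=o(\sigma^2).$$
This proves (5.7).

If $n=o(N)$, then $n\eta\to0$. Hence $\sum_kE|V_k|\le z\sqrt n=o(\sigma)$ by (5.4), and the last claim follows. □

**Lemma 5.4.** *Assume (B2) and $\Lambda=O(1)$. Let $0\ne g\in L_2(0,T)$ and $\psi=\Gamma g$. Then $F\psi\to g/p$ in $L_2(0,T)$, $F\sigma^2\to2\int g^2\tilde\theta\,dt$, and*
$$(\hat\theta-\theta_0,g)=\langle\hat\theta-\theta_0,\psi\rangle_I+o(F^{-1/2}).$$

**Proof.** The function $f=F\Gamma g-\Pi(g/p)$ lies in $\Theta_N$ and satisfies $\|f\|_I^2/F=(f,\,g-(I/F)\Pi(g/p))$. Hence
$$\|F\Gamma g-\Pi(g/p)\|\le\Lambda\,\|g-(I/F)\Pi(g/p)\|.\tag{5.8}$$
The right side tends to zero by Lemma 5.1(ii). This proves the first two claims, and also shows that $I\psi\to g$ in $L_2(0,T)$. Since $g-I\psi$ is orthogonal to $\Theta_N$,
$$(\hat\theta-\theta_0,g)-\langle\hat\theta-\theta_0,\psi\rangle_I=(\Pi\theta_0-\theta_0,\,g-I\psi).\tag{5.9}$$
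The right side is at most $\varepsilon\|g-I\psi\|=o(F^{-1/2})$ in absolute value. □

**Sufficiency in Theorem 3.2.** In part (a), apply Theorem 3.1(b), Proposition 5.3 and Lemma 5.4.

In part (b), $\Lambda=O(1)$ by Lemma 5.1(iv), using (B3) if $q>-1$ and (B1) if $q=-1$. So the estimate is consistent. If $q\le0$, then $n=o(N)$ and part (a) applies.

Let $q>0$, and put $H=\max(1,N^{q+(1-\rho)/2})$. Conditions (B1) and (B4) say that $nH/F\to0$. Also
$$\sum_kk^{(3q-\rho)/2}\le H\sum_kk^{(q-1)/2}\le CH\sqrt F,\qquad\sum_kk^{2q-\rho}\le CH^2\log N .$$
By (5.6) and Lemma 5.1(i),
$$\sum_kE|V_k|\le C\sigma\frac{nH}F,\qquad z\sqrt{\eta n}\le C\sigma\frac{nH}F\sqrt{\frac{\log N}N}.$$
Both are $o(\sigma)$. Now (3.2) follows from (5.7) and Lemma 5.4. □

### 5.3 Necessity of the Conditions

Suppose that the estimate is consistent and asymptotically normal. Then (B1) holds by Theorem 3.1(a).

The maps $T_Ng=\sqrt F(\hat\theta-\theta_0,g)$ are linear and continuous from $L_2(0,T)$ into the space of random variables with convergence in probability. By (3.2), the sequence $T_Ng$ is bounded in that space for each $g$. A pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). Thus, for non-random $g_N$,
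$$\|g_N\|\to0\ \Rightarrow\ T_Ng_N=o_P(1),\qquad\|g_N\|=O(1)\ \Rightarrow\ T_Ng_N=O_P(1).\tag{5.10}$$

**1. The approximation error.** When $\varepsilon>0$, take $g_N=(\theta_0-\Pi\theta_0)/\varepsilon$. Then $T_Ng_N=-\sqrt F\varepsilon$, and (5.10) gives (B2).

**2. The condition on $\Lambda$ in part (a).** Let $g_N$ be a unit eigenvector of $\Gamma$ with eigenvalue $\Lambda/F$, and let $\psi=\Gamma g_N$. Then $F\sigma^2=\Lambda$. The identity (5.9) holds without any assumption on $\Lambda$. Together with Proposition 5.3, it shows that $T_Ng_N$ equals a non-random number plus $\sqrt\Lambda\,Z_N$, where $Z_N\to\mathcal N(0,1)$. By (5.10), $\Lambda=O(1)$. This completes part (a).

**3. Part (b) when $\rho<1$.** Here (B3) implies (B4), so it is enough to prove (B3). Suppose that $n/N^\rho\to\infty$ along a subsequence. By (B1), $q>-1$, so $\lambda=N^\rho$. Since $q\le\rho<1$, (B1) also gives $\eta\sqrt n\to0$.

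Choose $\delta=\delta_N\to0$ so slowly that
$$\lambda/n=o(\delta^2),\qquad\sup_t\sum_k(I_k-\nu_k^2v_k)=o(\delta F).$$
Put $\tau=\delta/\lambda$. By (5.1) and Lemma 5.1(ii), $I\asymp\delta F$ on $[\tau,2\tau]$. Take a smooth $\phi$ supported there, with $\|\phi\|=1$ and $\|\phi'\|\le C/\tau$, and let $\psi=\Pi\phi$. Regularity gives $\|\psi-\phi\|\le C/(n\tau)=o(\delta)$. Hence $\sigma^2\asymp\delta F$ and $\|I\psi\|\le C\delta F$. By (5.10),
$$\langle\hat\theta-\theta_0,\psi\rangle_I=F^{-1/2}T_N(I\psi)=O_P(\delta\sqrt F)=o_P(\sigma).\tag{5.11}$$

The set $\mathcal K=\{k\le N:n_k>\sqrt n\}$ has at most $\sqrt n$ elements. By (5.4) and Lemma 5.1(iii),
$$\operatorname{var}\sum_{k\notin\mathcal K}V_k\le C\sqrt n\,\eta\sigma^2=o(\sigma^2),\qquad
\operatorname{var}\sum_{k\in\mathcal K}b_k(\psi)\le C\sqrt n\,\eta\sigma^2+o(\delta F)=o(\sigma^2).$$
Also $z\sqrt{\eta n}\le C\sigma\eta\sqrt n=o(\sigma)$. Put
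$$S_N=\frac1\sigma\sum_{k\notin\mathcal K}b_k(\psi),\qquad S_N'=\frac1\sigma\Big(\sum_{k\in\mathcal K}V_k+\sum_{k\notin\mathcal K}EV_k\Big).$$
Then $S_N\to\mathcal N(0,1)$, while (5.7) and (5.11) give $S_N-S_N'\to0$ in probability. But $S_N$ and $S_N'$ are independent, so
$$P(|S_N-S_N'|\le1)\le\sup_xP(|S_N-x|\le1).$$
The right side has a limit smaller than one. This contradiction proves (B3).

**4. Part (b) when $\rho\ge1$.** Here (B4) implies (B3), so it is enough to prove (B4). Suppose that $n\ge cN^{(1+\rho)/2}$ along a subsequence. By (B1), $2q+1>\rho$. In particular $q>0$, $\eta=1/N$ and $\lambda=N^\rho$.

A regular sieve contains the constants, so we may take $\psi=1$. Then $\sigma^2/F\to\int p\,dt$. Put
$$n_*=\min(n,\lambda),\qquad J=n_*N^{(q-\rho)/2}\ge c\sqrt F .$$
We show that $\sum_kV_k$ has mean at least $cJ$ in absolute value and fluctuations of smaller order.

*The fluctuations.* We claim that
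$$\eta nz^2+\sum_kn_kz_k^2=o(J^2).\tag{5.12}$$
For those $N$ with $n\le\lambda$, the numbers $\Lambda$ are bounded, so (5.6) applies. With Lemma 5.1(i), it gives $\max_kn_k=o(n)$ and
$$nz^2\le Cn^2F^{-1}\sum_kk^{2q-\rho}\le CJ^2 .$$
This proves (5.12) for such $N$.

Now let $n>\lambda$, so that $J^2=N^{q+\rho}$. Since $\rho\ge1$, the $u_{0k}$ are bounded, and therefore $\int I_k\,dt\le Ck^q$. By (5.4), $z_k^2\le CN^{q-1}$. The left side of (5.12) is then at most $CnN^{q-1}$. This is $o(J^2)$, because $n=o(F)$ and $F\le CN^{1+\rho}$.

*The mean.* Choose $k_0$ so that, for $k\ge k_0$, we have $\mu_k>0$ and the $\nu_k$ are non-zero and of one sign. The function $y=R_kf$ satisfies $y'=2\mu_ky-f$ and $y(T)=0$. Also $I_k'=\nu_k^2-2\mu_kI_k$. Hence
$$(y^2I_k)'=y^2(\nu_k^2+2\mu_kI_k)-2fyI_k .$$
Integration gives $2\int fR_kf\,I_k\,dt\ge\nu_k^2\|R_kf\|^2$ for $k\ge k_0$. By (5.5) and $\Gamma\ge(c/F)\Pi$,
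$$\beta_k(1)/\nu_k^3\ge\sum_j\|R_ke_j\|^2=\operatorname{tr}(R_k\Gamma R_k^*)\ge\frac cF\|\Pi R_k^*\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Let $y$ lie in the span of $\sin(\pi it/T)$, $1\le i\le c_1n_*$. If the constant $c_1$ is small, regularity gives $\|\Pi y\|\ge\|y\|/2$. Moreover $y=R_k^*f$ with $f=y'+2\mu_ky$, and $\|f\|\le C\lambda\|y\|$ for $k\le N$. So $\|\Pi R_k^*f\|\ge c\|f\|/\lambda$ on a space of dimension $\lfloor c_1n_*\rfloor$. It follows that $\|\Pi R_k^*\|_{HS}^2\ge cn_*/\lambda^2$, and
$$\Big|\sum_{k=k_0}^N\beta_k(1)\Big|\ge\frac{cn_*}{F\lambda^2}\sum_{k=k_0}^N|\nu_k|^3\ge cJ .$$
The terms with $k<k_0$ are $o(J)$ by (5.12). Thus $\beta=\sum_k\beta_k(1)$ satisfies $|\beta|\ge cJ\ge c\sqrt F$.

*The contradiction.* By (5.7) and (5.12),
$$T_N(I/F)=F^{-1/2}b(1)-(1+o_P(1))F^{-1/2}\beta .$$
Since $I/F\to p$ in $L_2(0,T)$, (5.10) and (3.2) show that the left side tends to $\mathcal N(0,\int p\,dt)$. The first term on the right has the same limit. Along a further subsequence, $F^{-1/2}\beta$ tends to a non-zero or infinite limit, which is impossible. This proves (B4) and completes the proof of Theorem 3.2. □

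### 5.4 The Critical Dimension

**Proof of Theorem 3.3.** The assumptions give $q>0$, $n=o(F)$, $n=o(N^\rho)$ and $\Lambda=O(1)$. Let $g\ne0$ and $\psi=\Gamma g$. By (5.6) and Lemma 5.1(i), $nz^2\le C\sigma^2$ and $\max_kn_k=o(n)$. Hence $\operatorname{var}\sum_kV_k=o(\sigma^2)$ and $z\sqrt{\eta n}=o(\sigma)$. By (5.7) and Lemma 5.4, it remains to prove that
$$\sqrt F\Big(\sum_k\beta_k(\psi)-B_N\int g\,dt\Big)\to0.\tag{5.13}$$

Put $\alpha=1+(3q-\rho)/2>0$, so that $nF^{-3/2}N^\alpha=O(1)$. By (5.1), (5.5) and the Cauchy–Schwarz inequality, every $\phi\in L_2(0,T)$ satisfies
$$F^{-1/2}|\beta_k(\phi)|\le CnF^{-3/2}k^{(q-\rho)/2}\omega_k\|\phi\|.\tag{5.14}$$
The sum of the right sides over $k$ is at most $C\|\phi\|$, and $\sqrt FB_N=O(1)$. In (5.13) we may therefore replace $F\psi$ by its limit $\phi=g/p$. By density, we may also assume that $\phi$ is bounded.

The estimate (5.14) shows that the indices $k\le\delta N$ contribute $O(\delta^\alpha)$, for any fixed $\delta>0$. The same estimate shows that replacing $I_k$ by $\nu_k^2v_k$ changes (5.13) by at most $CN^{-\alpha}\sum_kk^\alpha k^{\rho-1}u_{0k}^2$. This tends to zero by Kronecker's lemma.

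For families $(f_j)_{j\le n}$ and $(g_j)_{j\le n}$, write $f_j\approx g_j$ if $n^{-1}\sum_j\|f_j-g_j\|^2\to0$. For every bounded $f$ we have $\Pi(fh_j)\approx fh_j$. Indeed, for a cosine polynomial $f$, equality holds for all but a bounded number of $j\le n$. The general case follows by approximating $f$ in $L_2(0,T)$, since the $h_j$ are uniformly bounded. Applying (5.8) with $g=h_j$, we conclude that
$$F\Gamma h_j\approx h_j/p .$$

Since $|h_j'|\le Cn$, the functions $k^\rho R_k(\phi h_j)$ and $h_jk^\rho R_k\phi$ differ by at most $Cnk^{-\rho}$. By Lemma 5.1(ii), uniformly for $\delta N<k\le N$,
$$k^\rho R_k(\phi h_j)\approx\phi h_j/(2a).$$

Now $\sum_je_jR_k(\phi e_j)=\sum_{j\le n}(\Gamma h_j)R_k(\phi h_j)$. Also $k^{-q}\nu_k^2v_k\to p$ and $n^{-1}\sum_{j\le n}h_j^2\to1/T$, boundedly and almost everywhere. Thus, with $I_k$ replaced as above and uniformly for $\delta N<k\le N$,
$$\beta_k(\phi)=\frac{2n\nu_kk^{q-\rho}}F\Big(\frac1T\int\frac{\phi}{2a}\,dt+o(1)\Big).$$
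Finally, $\phi/(2a)=g/\nu_*^2$. Sum over $k$, let $N\to\infty$, and then let $\delta\to0$. This proves (5.13). □

### 5.5 The Optimal Rate

**Proof of Corollary 3.4.** Since $\mu_k$ is affine in $\theta_0$, the inequalities used to prove (3.3) hold uniformly over $\Theta^\gamma$. The assumptions give $d_N=O(\lambda)$ and $\varepsilon^2\le Cd_N^{-\gamma}$. The upper bound follows.

For the lower bound we use the standard hypercube construction. Let $n=\lceil F^{1/(\gamma+1)}\rceil$ and
$$\theta_x=\tfrac12(\theta_-+\theta_+)+\delta F^{-1/2}\sum_{j=1}^nx_jh_{n+j},\qquad x\in\{0,1\}^n .$$
Since $\gamma>1$, we have $nF^{-1/2}\to0$. Hence $\theta_x\in\Theta^\gamma$ for small fixed $\delta$ and large $N$. By Girsanov's theorem, the Kullback–Leibler divergence between any two of the corresponding laws is at most $CF\|\theta_x-\theta_{x'}\|^2\le C\delta^2n$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides at least $2^{n/8}$ points $x$ at mutual Hamming distance at least $n/8$. For these points, $\|\theta_x-\theta_{x'}\|^2\ge\delta^2n/(8F)$. By Fano's inequality, every rule for identifying $x$ among them has maximal error probability at least
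$$1-\frac{C\delta^2n+\log2}{(n/8)\log2}.$$
This exceeds $1/2$ for small $\delta$ and large $N$. Applying it to the point $\theta_x$ nearest to $\check\theta$ completes the proof. □

## Appendix

**Proof of Lemma 5.1.**

(i) Put $x_k=k^{\rho-1}u_{0k}^2$, which is summable by (H3). Then
$$0\le I_k-\nu_k^2v_k\le Ck^{q+1}x_k,\qquad\omega_k\le Ck^q+Ck^{q+1}x_k .$$
We have $\sum_kk^{q+1}x_k=o(F)$, by Kronecker's lemma if $q>-1$ and by summability if $q=-1$. Since also $\max_{k\le N}k^q=o(F)$, the first two claims follow. The third follows from $k^{\alpha+q+1}\le C_\alpha\sum_{j\le k}j^{\alpha+q}$.

(ii) Put $a_k(t)=k^q\min(1,k^\rho t)$. By (5.1), $\nu_k^2v_k\le Ca_k$ for all $k$, and $\nu_k^2v_k\ge ca_k$ for all $k$ beyond some $k_1$. Since $a_k\le Ca_{k_1}$ for $k<k_1$, we get
$$\sum_k\nu_k^2v_k\asymp\sum_ka_k .$$
With (i), this gives $I\le CF$. For the lower bound, keep the terms with $k\ge N/2$ if $q>-1$, and those with $k\ge\sqrt N$ if $q=-1$.

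At a Lebesgue point $t$ of $a$, (H2) gives $\Phi_k(t,t-xk^{-\rho})\to e^{-2a(t)x}$ for every $x>0$. These functions of $x$ are dominated by $Ce^{-cx}$, so $k^\rho v_k(t)\to1/(2a(t))$. Thus $k^{-q}\nu_k^2v_k(t)\to p(t)$. Averaging with the weights $k^q$ and using (i), we obtain $I(t)/F\to p(t)$. The same substitution gives $k^\rho R_k\phi\to\phi/(2a)$ at common Lebesgue points of $a$ and $\phi$. The exponential bound on $\Phi_k$ shows that these sequences are uniformly bounded.

(iii) We have $a_j\ge ca_k$ for $k/2\le j\le k$, and $a_j\ge(j/k)^qa_k$ for $j>k$. Hence, for $k\le N$ and $t>0$,
$$I(t)/a_k(t)\ge c\Big(k+\sum_{k<j\le N}(j/k)^q\Big).$$
If $q\ge0$, the bracket is at least $N$. If $q<0$, it is at least $\sum_{j\le N}j^q\ge cF$.

(iv) The bound $\Lambda\ge c$ follows from $I\le CF$. Let $D<\infty$, and put $t_0=1/(2D)\le T/2$. Every $f\in\Theta_N$ satisfies $f^2\le D\|f\|^2$, so $\int_{t_0}^Tf^2dt\ge\|f\|^2/2$. By (ii),
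$$\|f\|_I^2\ge cF\min(1,\lambda t_0)\|f\|^2,$$
which is the upper bound on $\Lambda$.

Combining this inequality with the lower bound in (ii) gives
$$\|f\|_I^2\ge c\int f^2I_*\,dt,\qquad I_*(t)=F\min(1,\lambda(t+t_0)).$$
By the Cauchy–Schwarz inequality,
$$(h_j,\Gamma h_j)=\sup_{0\ne f\in\Theta_N}\frac{(h_j,f)^2}{\|f\|_I^2}\le C\int \frac{h_j^2}{I_*}\,dt .$$
Summing over $j\le n$, we obtain
$$\sum_j\|e_j\|^2=\operatorname{tr}\Gamma\le CD\int\frac{dt}{I_*}\le\frac{CD}F\Big(1+\frac{\log(1+2TD)}\lambda\Big).$$
If $D=O(n)$ and $n=O(F)$, the logarithm is $O(\log N)=o(\lambda)$, and the right side is at most $Cn/F$. □
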